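\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\head}[1]{\par\vskip 5mm\noindent #1\par\nobreak\vskip 2mm}
\newcommand{\refe}[1]{\par\vskip 2mm\noindent{\scshape #1} --}

\begin{document}

\noindent THE PRICE OF A CONVEX PENALTY THAT IGNORES THE INDEX OF ILL-POSEDNESS
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{ABSTRACT}

We study convex penalized least squares in Gaussian diagonal inverse problems with singular values $j^{-t}$, $j\le n$. The same penalty must serve two indices $t=a<b$, but its regularization parameter may be chosen by an oracle. We find, up to constants, the smallest factor within which such a procedure can match the ideal risk of every signal. A factor $\log n$ suffices for one index. For two, the factor is an explicit power of $n$ times a power of $\log n$, and it is attained by a weighted $l^1$ norm. For $1/2\le a<b$, we also prove that a penalty which is adaptive over the critical Besov bodies of index $a$ misses the optimal rate by a power of $n$ on all sufficiently smooth bodies of index $b$. The exponent is sharp to first order as the smoothness grows.

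\head{INTRODUCTION AND NOTATION}

An unknown vector $x\in\bR^n$ is to be estimated from
\begin{equation}\label{model}
y_j=\lambda_jx_j+n^{-1/2}\xi_j,\qquad j=1,\dots,n,
\end{equation}
where the $\xi_j$ are independent standard Gaussian variables and $F={\rm diag}(\lambda_j)$ has positive entries. This is a linear inverse problem written in its singular basis. When $\lambda_j=j^{-t}$ we write $F=F_t$ and call $t$ the index of ill-posedness. We consider estimators of the form
\begin{equation}\label{pls}
\tilde x=\arg\min_{x'}\left(\|y-Fx'\|^2+\alpha R(x')\right),\qquad \alpha>0,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm and $R$ is convex. The main example is the weighted norm $I_\mu(x)=\sum_j\mu_j|x_j|$, with all $\mu_j>0$.

Loubes (2007) combines an $l^1$ penalty with a loss function built from the singular values. His estimator matches the ideal risk of Donoho and Johnstone (1994) within a factor $\log n$, and is adaptive over a scale of Besov bodies. For the least squares loss he obtains a much weaker upper bound, and concludes that the loss should be fitted to the operator. Now his estimator is itself of the form \eqref{pls}, with $R=I_\mu$ and $\mu_j=\lambda_j$. The singular values can thus be moved from the loss to the penalty. The remaining question is whether they can be left out of both. One usually wants $R$ to describe the signal, and only the number $\alpha$ to be adjusted to the experiment.

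We show that neither of his two results survives this requirement. Let one convex penalty be used for $F_a$ and $F_b$, and let $\alpha$ depend on the operator, the data and the true signal. The best factor in the oracle inequality, over all $x\in\bR^n$, is then of exact order
\begin{equation}\label{Lambda}
\Lambda_n=\max_{m=0,1,2,\dots}\left(n^{d_m}\log n\right)^{\frac1{m+1+d_m}},\qquad
d_m=2(b-a)\left[1-\Big(\frac{2b}{2b+1}\Big)^m\right].
\end{equation}
For $a=1$ and $b=2$, this is $n^{61/311}(\log n)^{125/622}$ when $n$ is large. If $1/2\le a<b$, adaptivity over the Besov bodies of radius one cannot hold for both indices either.

Several related results are known. Alberti et al.\ (2021) show that the best quadratic penalty for a random signal does not depend on the operator. Rates and converse results for given sparsity penalties are proved in Hohage and Miller (2018) and Miller and Hohage (2020). The closest lower bound is due to Pathak and Ma (2024). They show that the unweighted Lasso with oracle tuning loses a polynomial factor on diagonal designs with two distinct singular values. This concerns one penalty, and on each such design a reweighting removes the loss. Zhang et al.\ (2015) cover all coordinate-separable penalties, for prediction under a specially constructed correlated design. Celentano and Montanari (2019) and Tan et al.\ (2026) treat wide classes of convex penalties under large random designs. Here the two operators are prescribed, the penalty need not be separable, symmetric or homogeneous, and the lower bound is attained.

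Three ideas are borrowed. In noiseless recovery, a coercive convex penalty can be replaced by an atomic norm, see Traonmilin et al.\ (2021, Lemma 4). Theorem \ref{reduction} is a statistical counterpart of this fact. Playing the bias at a large signal against the fit to the noise follows Bellec (2018). Our contradictions come from cycles, as in the theory of revealed preference, see Afriat (1967).

Section 1 gives the definitions. Section 2 reduces all convex penalties to weighted $l^1$ norms, and Section 3 establishes \eqref{Lambda}. Besov bodies are treated in Section 4. Section 5 discusses the assumptions.

\head{1. SEQUENCE MODEL AND ORACLE TUNING}

Let $\psi_1,\dots,\psi_n$ be the canonical basis, and let $\sigma_j=1/(\lambda_j\sqrt n)$ be the standard deviation of $y_j/\lambda_j$. The ideal risk, bounded below by the smallest variance, is
$$O_F(x)=\max\Big\{\min_j\sigma_j^2,\ \sum_j\min(x_j^2,\sigma_j^2)\Big\}.$$

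A \emph{penalty} is a lower semicontinuous convex function $R:\bR^n\to(-\infty,+\infty]$ which is not identically $+\infty$. For each real $\rho$ such that $\{R\le\rho\}$ is nonempty, let $\tilde x_\rho$ minimize $\|y-Fx'\|$ on this set. The solution of \eqref{pls} is $\tilde x_\rho$ with $\rho=R(\tilde x)$. Set
$$\cE(R,F,x)=\bE\inf_\rho\|\tilde x_\rho-x\|^2,\qquad L(R,F)=\sup_{x\in\bR^n}\frac{\cE(R,F,x)}{O_F(x)}.$$
Lower bounds for these quantities hold for every rule of choice of $\alpha$ or $\rho$. Each $\tilde x_\rho$ is continuous in $y$, so the infimum can be restricted to countably many $\rho$. In particular it is measurable, and near minimizers can be chosen measurably.

Write $e=\tilde x_\rho-x$ and $g=F(y-F\tilde x_\rho)$, so that $g_j=\lambda_j^2(\sigma_j\xi_j-e_j)$. The first order condition on the convex set $\{R\le\rho\}$ gives
\begin{equation}\label{kkt}
R(x')\le R(\tilde x_\rho)\quad\Longrightarrow\quad\langle g,x'-\tilde x_\rho\rangle\le0.
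\end{equation}

For $R=I_\mu$, the estimator \eqref{pls} soft-thresholds $y_j/\lambda_j$ at the level $\alpha\mu_j/(2\lambda_j^2)$. Write this level as $\sigma_jT_j$. As $\alpha$ varies, $(T_j)$ runs through the positive multiples of the sequence $\tau_j=\mu_j\sigma_j$. Soft thresholding moves a point by at most the threshold, and is nondecreasing and $1$-Lipschitz. Hence
\begin{equation}\label{soft}
|e_j|\le\sigma_j(T_j+|\xi_j|),\qquad |e_j|\le\sigma_j(|\xi_j|-T_j)_++|x_j|.
\end{equation}
We shall also use the bound $\bE(|\xi_j|-T)_+^2\le\exp(-T^2/2)$ for $T\ge0$.

\head{2. REDUCTION TO WEIGHTED $l^1$ PENALTIES}

For given $\mu$ and $F$, define
$$\Phi_i(h)=h^2+\sum_{j\ne i}\frac{\sigma_j^2}{\sigma_i^2}\Big(|\xi_j|-h\frac{\tau_j}{\tau_i}\Big)_+^2,\qquad
\Gamma(\mu,F)=\max_i\bE\inf_{h>0}\Phi_i(h).$$
In units of $\sigma_i^2$, the first term is the squared bias on a large coefficient at position $i$. The sum is the noise that passes the thresholds elsewhere.

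\begin{thm}\label{reduction}
{\rm (i)} For all $\mu$ and $F$, we have $\sqrt{L(I_\mu,F)}\le\sqrt{\Gamma(\mu,F)}+1$.

{\rm (ii)} For every penalty $R$ and every $\delta>0$ there are weights $\mu$, depending only on $R$ and $\delta$, such that for all positive diagonal $F$
$$\sqrt{\Gamma(\mu,F)}+1\le(1+\delta)\big(\sqrt{L(R,F)}+2\big).$$
\end{thm}

\begin{proof}
(i) Let $S=\{j:|x_j|\ge\sigma_j\}$. If $S$ is empty, a large $\alpha$ gives the estimate $0$, with squared error at most $O_F(x)$. Otherwise let $i$ maximize $\tau_i$ over $S$ and take $T_j=h\tau_j/\tau_i$, so that $T_j\le h$ on $S$. Put $W=\sum_{j\in S}\sigma_j^2$, which satisfies $\sigma_i^2\le W\le O_F(x)$. Using the first bound of \eqref{soft} on $S$ and the second one outside $S$, we get
$$\|e\|\le\sqrt{W\Phi_i(h)}+\Big(\sum_{j\in S}\sigma_j^2\xi_j^2+\sum_{j\notin S}x_j^2\Big)^{1/2}.$$
Take the infimum in $h$ and apply Minkowski's inequality.

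(ii) \emph{Choice of the weights.} We may assume that $L(R,F)<\infty$ for some $F$. Since $O_F$ is bounded, the convex set $\{R<\infty\}$ is then within a bounded distance of every point. It lies in no half-space, so it equals $\bR^n$, and $R$ is continuous.

Let $U$ be the set of $j$ such that $R$ is bounded above on the line $\bR\psi_j$. For $j\in U$, the convex function $A\mapsto R(x+A\psi_j)\le\frac12R(2x)+\frac12R(2A\psi_j)$ is bounded above, hence constant. By \eqref{kkt}, every $\tilde x_\rho$ then has $g_j=0$. For $j\notin U$ and integers $k>R(0)$, put
$$A_j(k)=\max\{A\ge0:\ R(A\psi_j)\le k,\ R(-A\psi_j)\le k\}.$$
These numbers are positive and finite, and tend to infinity with $k$. Restrict $k$ to a subsequence along which $A_i(k)/A_j(k)\to q_{ij}\in[0,\infty]$ for all $i,j\notin U$. Set also $q_{ij}=0$ if $j\in U$, and $q_{ij}=\infty$ if $i\in U$ and $j\notin U$.

Let $Q=\sqrt{3n}/\delta^2$. Take $\mu_j=1/A_j(k)$ outside $U$, for one large $k$, and take $\mu_j$ small enough on $U$. In this way
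\begin{equation}\label{ratios}
\frac{\mu_j}{\mu_i}\ge\frac{q_{ij}}{1+\delta}\ \text{ if }q_{ij}<\infty,\qquad \frac{\mu_j}{\mu_i}\ge Q\ \text{ if }q_{ij}=\infty.
\end{equation}

\emph{One large coefficient.} Fix $i$ and any $F$ with $L=L(R,F)<\infty$. Put
$$\Psi_i(h)=h^2+\sum_{j\ne i,\ q_{ij}<\infty}\frac{\sigma_j^2}{\sigma_i^2}\Big(|\xi_j|-hq_{ij}\frac{\sigma_j}{\sigma_i}\Big)_+^2.$$
We claim that
\begin{equation}\label{claim}
\Big(\bE\inf_{h\ge0}\Psi_i(h)\Big)^{1/2}\le\sqrt L+1.
\end{equation}
If $i\in U$, take $x=0$. Every estimate has $e_j=\sigma_j\xi_j$ on $U$, so $\sigma_i^2\Psi_i(0)\le\|e\|^2$. Since $O_F(0)\le\sigma_i^2$, the claim follows.

If $i\notin U$, fix $\eta>0$. Choose a sign $\epsilon_k$ with $R(\epsilon_kA_i(k)\psi_i)=k$, and consider the signals $x^k=(1+\eta)\epsilon_kA_i(k)\psi_i$, all observed with the same noise. Let $D=\liminf_k\inf_\rho\|\tilde x_\rho-x^k\|$. As $O_F(x^k)\le\sigma_i^2$, Fatou's lemma gives $\bE D^2\le L\sigma_i^2$.

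Fix $\xi$ such that $D<\infty$. Along a further subsequence there are estimates $x^k+e^k$ with $e^k\to e$ and $\|e\|=D$. Their vectors $g^k$ converge to the vector $g$ with $g_j=\lambda_j^2(\sigma_j\xi_j-e_j)$. By convexity,
$$k\le\frac1{1+\eta}R(x^k+e^k)+\frac\eta{1+\eta}R(-e^k/\eta).$$
The last term is bounded, so $R(x^k+e^k)>k$ for large $k$. For $j\notin U$ we can therefore apply \eqref{kkt} to $x'=\pm A_j(k)\psi_j$, which gives
$$A_j(k)|g_j^k|\le\langle g^k,x^k+e^k\rangle\le(1+\eta)A_i(k)|g_i^k|+O(1).$$
Hence $|g_j|\le(1+\eta)q_{ij}|g_i|$ whenever $q_{ij}<\infty$. This also holds for $j\in U$. With $h=(1+\eta)|\xi_i-e_i/\sigma_i|$, it reads $|\xi_j-e_j/\sigma_j|\le hq_{ij}\sigma_j/\sigma_i$. The $j$th term of $\Psi_i(h)$ is thus at most $e_j^2/\sigma_i^2$, and
$$\sqrt{\Psi_i(h)}\le(1+\eta)\big(|\xi_i|+D/\sigma_i\big).$$
Minkowski's inequality and $\eta\to0$ give \eqref{claim}.

\emph{Conclusion.} Given $h\ge0$, put $h'=(1+\delta)h+\delta/2$. By \eqref{ratios}, each term of $\Phi_i(h')$ with $q_{ij}<\infty$ is at most the corresponding term of $\Psi_i(h)$. For the other terms, use $r(|\xi_j|-\delta Qr/2)_+\le\xi_j^2/(2\delta Q)$ with $r=\sigma_j/\sigma_i$. We obtain
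$$\sqrt{\Phi_i(h')}\le(1+\delta)\sqrt{\Psi_i(h)}+\frac\delta2+\frac1{2\delta Q}\Big(\sum_j\xi_j^4\Big)^{1/2}.$$
The last term has $L^2(\bP)$ norm $\delta/2$. So $\sqrt{\Gamma(\mu,F)}\le(1+\delta)(\sqrt L+1)+\delta$, as required.
\end{proof}

Together, the two parts give $\sqrt{L(I_\mu,F)}\le(1+\delta)(\sqrt{L(R,F)}+2)$ for all diagonal operators at once. For this oracle inequality, no convex penalty is appreciably better than the weighted $l^1$ norms.

\head{3. BEST ORACLE INEQUALITY FOR TWO INDICES}

Fix $0\le a<b$ and write
$$\Delta=b-a,\qquad\kappa=\frac{2b}{2b+1},\qquad d_m=2\Delta(1-\kappa^m),\qquad\gamma=\max_{m\ge0}\frac{d_m}{m+1+d_m}.$$
Since $d_m\le2bm(1-\kappa)\le m$, we have $0<\gamma<1/2$. The quantity \eqref{Lambda} satisfies $n^\gamma\le\Lambda_n\le n^\gamma\log n$ for $n\ge3$. In this section, constants depend only on $a$ and $b$.

\begin{thm}\label{price}
There are constants $c,C>0$ such that the following holds for all large $n$.

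{\rm (i)} Every penalty satisfies $\max\{L(R,F_a),L(R,F_b)\}\ge c\Lambda_n$.

{\rm (ii)} We have $L(I_\mu,F_t)\le C\Lambda_n$ for all $t\in[a,b]$, where
$$\mu_j^2=j^{-2a}\omega(j),\qquad\omega(u)=\min_{m\ge0}\Lambda_n^m\,(u/\Lambda_n)^{-d_m}.$$
\end{thm}

A large coefficient at frequency $i$ forces a small threshold there. The same value of $\alpha$ must remove the noise on every block whose total variance is much larger than $\sigma_i^2$. Such blocks begin near the frequency $i^\kappa$, well below $i$. The lower bound makes $m$ such steps down with $F_b$, and one step back up with $F_a$.

\begin{proof}
(i) By Theorem \ref{reduction}(ii), it suffices to bound $\Gamma=\max\{1,\Gamma(\mu,F_a),\Gamma(\mu,F_b)\}$ from below for arbitrary weights. As $\gamma<1/2$, we may assume $\Gamma\le\sqrt n$. Put $\nu_j=\mu_j^2j^{2a}$. Fix $i$ and $t\in\{a,b\}$. By Markov's inequality, with probability at least $3/4$ there is an $h$ with $\Phi_i(h)<4\Gamma$. Such an $h$ is smaller than $2\sqrt\Gamma$, so
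\begin{equation}\label{markov}
\bP\Big(\sum_{j\ne i}(j/i)^{2t}(|\xi_j|-T_j)_+^2\le4\Gamma\Big)\ge\frac34,\qquad T_j^2=4\Gamma\,\frac{\nu_j}{\nu_i}\Big(\frac ji\Big)^{2(t-a)}.
\end{equation}

\emph{Step down.} There is a constant $C_1\ge1$ such that for every $i$, some $j$ satisfies
\begin{equation}\label{down}
\frac j\Gamma\le4C_1\Big(\frac i\Gamma\Big)^\kappa,\qquad\nu_jj^{2\Delta}\ge\frac{\nu_ii^{2\Delta}}{4\Gamma}.
\end{equation}
Indeed, take $t=b$ and $N=\lceil C_1\Gamma^{1-\kappa}i^\kappa\rceil$. For large $n$ we have $2N\le n$, and every $j\in(N,2N]$ satisfies the first inequality. Suppose that none satisfies the second. Then $i$ is outside this block, and $T_j<1$ on the block. The sum in \eqref{markov} is therefore at least
$$(N/i)^{2b}\sum_{N<j\le2N}(|\xi_j|-1)_+^2\ \ge\ C_1^{2b+1}\,\Gamma\cdot\frac1N\sum_{N<j\le2N}(|\xi_j|-1)_+^2.$$
Since $N\ge C_1$, the law of large numbers contradicts \eqref{markov} if $C_1$ is large enough.

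\emph{Step up.} For every $i$, some $j\in(n/2,n]$ satisfies
\begin{equation}\label{up}
\nu_j\ge\frac{\nu_i\log n}{16\Gamma}.
\end{equation}
Otherwise, with $t=a$, we have $T_j<\frac12\sqrt{\log n}$ on this block. The number of $j\ne i$ in the block with $|\xi_j|>1+\frac12\sqrt{\log n}$ is binomial with mean $n^{7/8+o(1)}$. Each of them contributes at least $2^{-2a}$ to the sum. This contradicts \eqref{markov}, because $\Gamma\le\sqrt n$.

\emph{The cycle.} Let $i_0$ maximize $\nu_j$ over $(n/2,n]$, and let $m\ge0$. Apply \eqref{down} $m$ times to obtain $i_1,\dots,i_m$. Then $i_m/\Gamma\le(4C_1)^{2b+1}(n/\Gamma)^{\kappa^m}$, and
$$\nu_{i_m}\ge\nu_{i_0}(i_0/i_m)^{2\Delta}(4\Gamma)^{-m}\ge c_1\nu_{i_0}(n/\Gamma)^{d_m}(4\Gamma)^{-m},$$
with $c_1\in(0,1]$ independent of $m$. On the other hand, \eqref{up} and the choice of $i_0$ give $\nu_{i_0}\ge\nu_{i_m}\log n/(16\Gamma)$. Hence
$$(4\Gamma)^{m+1+d_m}\ge\frac{c_1}4\,n^{d_m}\log n\qquad\text{for every }m\ge0,$$
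which yields $\Gamma\ge c_1\Lambda_n/16$.

(ii) Write $\Lambda=\Lambda_n$. On $(0,n]$ the function $\omega$ is nonincreasing, and \eqref{Lambda} gives
\begin{equation}\label{range}
(\log n)/\Lambda\le\omega\le1.
\end{equation}
The $m$th term in its definition is at least $n^{\gamma m-2\Delta}$, so only $m\le m_0=2\Delta/\gamma$ matters. Consequently $u^{2\Delta-\beta}\omega(u)$ is nondecreasing, where $\beta=2\Delta\kappa^{m_0}>0$.

Fix $i$ and $t\in[a,b]$. Take $h^2=C_0\Lambda$ with $C_0=4b+2$, and put
$$T_j^2=h^2\frac{\tau_j^2}{\tau_i^2}=C_0\Lambda\,\frac{\omega(j)}{\omega(i)}\Big(\frac ji\Big)^{2(t-a)},\qquad z_j=(j/i)^{2t}\exp(-T_j^2/2).$$
By Theorem \ref{reduction}(i), it suffices to show that $\sum_{j\ne i}z_j\le C\Lambda$. For $j>i$, \eqref{range} gives $T_j^2\ge C_0\log n$, so $\sum_{j>i}z_j\le1$. For $j<i$ we have $z_j\le1$, which settles the case $i\le\Lambda$.

Assume $i>\Lambda$, and define
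$$N=\Lambda^{1-\kappa}i^\kappa,\qquad B(u)=\Lambda\,\frac{\omega(u)}{\omega(i)}\Big(\frac ui\Big)^{2\Delta},\qquad f(u)=\frac{(u/i)^{2b}}{B(u)}.$$
Then $1<N<i$ and $(N/i)^{2b}=\Lambda/N$. From $d_{m+1}=2\Delta(1-\kappa)+\kappa d_m$ we get
$$\Lambda(N/i)^{2\Delta}\cdot\Lambda^m(N/\Lambda)^{-d_m}=\Lambda^{m+1}(i/\Lambda)^{-d_{m+1}}\ge\omega(i)$$
for every $m$. Thus $B(N)\ge1$, and so $B(u)\ge(u/N)^\beta$ for $N\le u\le n$. The function $f$ is proportional to $u^{2a}/\omega(u)$, hence nondecreasing. Moreover $f(j)T_j^2=C_0(j/i)^{2t}$, whence
$$z_j\le f(j)\,T_j^2\exp(-T_j^2/2)\le2f(j)\exp(-T_j^2/4).$$
For $j\le N$ this gives $z_j\le2f(N)\le2\Lambda/N$, and these terms sum to at most $2\Lambda$. For $N<j<i$ we have $T_j^2\ge B(j)\ge(j/N)^\beta\ge1$. These terms sum to at most
$$\frac{2\Lambda}N\sum_{j>N}(j/N)^{2b}\exp\big(-(j/N)^\beta/4\big)\le C\Lambda.$$
This ends the proof.
\end{proof}

The whole interval $[a,b]$ thus costs no more, in order, than its two endpoints. The length of the worst cycle varies with $b$. For $(a,b)=(0,1)$ and large $n$, the maximum in \eqref{Lambda} is reached at $m=2$ and equals $n^{10/37}(\log n)^{9/37}$. For $(a,b)=(1,2)$ it is reached at $m=3$.

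The upper bound does not need an oracle. Let $\hat x$ be the soft-thresholding estimator with $T_j^2=C_0\log n$ for all $j$. By \eqref{soft}, $\bE\|\hat x-x\|^2\le C(\log n)\,O_{F_t}(x)$ for $t\in[a,b]$. Choose the $\alpha\ge0$ for which \eqref{pls} is closest to $\hat x$. The resulting error exceeds that of the best $\alpha$ by at most $2\|\hat x-x\|$. This rule uses only $y$ and $F_t$, and it attains the factor $C\Lambda_n$.

\head{4. LOSS OF ADAPTIVITY OVER BESOV BODIES}

The previous lower bound uses signals of unrestricted size. We now turn to the bounded classes of Loubes (2007),
$$X_t(p)=\Big\{x:\ \sum_jj^{t(2-p)}|x_j|^p\le1\Big\},\qquad0<p<2.$$
These are the Besov bodies $B^s_{pp}$ on the critical line $1/p=1/2+s/(2t+1)$, so small $p$ means large smoothness $s$. Up to logarithms, the optimal rate is $n^{-2s/(2s+2t+1)}=n^{-1+p/2}$. Given a sequence of penalties $R_n$ on $\bR^n$, define
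$$w_t(p)=\limsup_{n\to\infty}\frac1{\log n}\log\Big(n\sup_{x\in X_t(p)}\cE(R_n,F_t,x)\Big).$$
We call the sequence \emph{adaptive at $t$} if $w_t(p)\le p/2$ for all $p\in(0,2)$. This is a weak requirement, since it allows oracle tuning and any factor $n^{o(1)}$.

\begin{thm}\label{besov}
Let $1/2\le a<b$ and $\theta=(b+\Delta)/(b+\kappa\Delta)>1$.

{\rm (i)} If $(R_n)$ is adaptive at $a$, then $\liminf_{p\to0}2w_b(p)/p\ge\theta$. In particular, no sequence of convex penalties is adaptive at both $a$ and $b$.

{\rm (ii)} If one only assumes $\limsup_{p\to0}w_a(p)\le0$, then $\limsup_{p\to0}2w_b(p)/p\ge\theta$.

{\rm (iii)} The penalty $\sum_jj^{-a}|x_j|$ is adaptive at $a$, and satisfies $w_b(p)\le\theta p/2$ for all $p$.
\end{thm}

Theorem \ref{reduction} is of no use here, because it only sees the behaviour of $R$ at infinity. We build instead a cycle of estimates along which $R$ would have to increase strictly.

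\begin{lem}\label{cycle}
Let $m\ge1$, with indices $k=0,\dots,m$ taken modulo $m+1$. Let $t_k\ge1/2$, $p_k\in(0,2)$, $u_k\in(0,1)$ and $r_k>w_{t_k}(p_k)$. Put
$$c_k=\frac{r_k}2+t_ku_{k+1}-2t_ku_k,\qquad V=\sum_k|c_k|+\max_kr_k+\max_kt_ku_{k+1}.$$
Assume that for every $k$
\begin{equation}\label{cond}
2t_ku_k\le r_k\le(2t_k+1)u_{k+1},\qquad2t_ku_k+p_kV<p_k/2.
\end{equation}
Then $\sum_kc_k\ge0$.
\end{lem}

\begin{proof}
Suppose that $\bar c=-\sum_kc_k/(m+1)$ is positive, and let $r=\max_kr_k$. The cyclic system $v_{k+1}=v_k+c_k+\bar c$ has a solution with $\min_kv_k=r+\max_kt_ku_{k+1}$. Its total decrease around the cycle is at most $\sum_k|c_k|$. Hence
\begin{equation}\label{v}
v_k\le V,\qquad v_{k+1}>v_k+c_k,\qquad v_{k+1}-t_ku_{k+1}\ge r.
\end{equation}

Multiply signals and data by $\sqrt n$, and rescale $R_n$ accordingly. The noise level becomes $1$, and the bound $1$ in the definition of $X_t(p)$ becomes $n^{p/2}$. Let $M_k=\lceil n^{u_k}\rceil$, and let $J_k$ be uniform on the integers of $(M_k,2M_k]$, with $J_0,\dots,J_m$ and $\xi$ independent. By \eqref{cond}, for large $n$ the two signals $\pm n^{v_k}\psi_{J_k}$ belong to the rescaled body $X_{t_k}(p_k)$.

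Observe each of them through $F_{t_k}$ with the noise $\xi$, and choose nearly optimal values of $\rho$. This gives estimates
$$\tilde x^{k,\pm}=\pm n^{v_k}\psi_{J_k}+e^{k,\pm},\qquad\bE\|e^{k,\pm}\|^2=o(n^{r_k}),$$
which are functions of $(J_k,\xi)$ only.

Fix $k$ and one of the two signs. Denote the estimate by $\tilde x$ and its error by $e$, and write $t=t_k$ and $J=J_{k+1}$. The vector in \eqref{kkt} is $g=F_t\xi-F_t^2e$. We need three bounds on it. First, $t\ge1/2$ gives $\bE\|F_t\xi\|^2\le1+\log n$, so
$$\|g\|=o_\bP(n^{r/2}).$$
Second, $r_k\ge2tu_k$ gives
$$|g_{J_k}|\le J_k^{-t}|\xi_{J_k}|+J_k^{-2t}\|e\|=O_\bP\big(n^{r_k/2-2tu_k}\big)=O_\bP\big(n^{c_k-tu_{k+1}}\big).$$
Third, $J$ is independent of $e$, so $\bE(J^{-t}e_J)^2\le M_{k+1}^{-2t-1}\bE\|e\|^2$. This tends to $0$ by \eqref{cond}. Therefore
$$J^tg_J=\xi_J+o_\bP(1),$$
where $\xi_J$ is standard Gaussian.

Let $x'$ be the one of the two estimates $\tilde x^{k+1,\pm}$ whose sign is that of $g_J$, and let $e'$ be its error. The three bounds and \eqref{v} yield
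\begin{align*}
\langle g,x'-\tilde x\rangle&\ge n^{v_{k+1}}|g_J|-n^{v_k}|g_{J_k}|-\|g\|\big(\|e\|+\|e'\|\big)\\
&=n^{v_{k+1}}J^{-t}\big(|\xi_J|+o_\bP(1)\big).
\end{align*}
This is positive with probability tending to one, and then $R_n(x')>R_n(\tilde x)$ by \eqref{kkt}. There are finitely many choices of $k$ and of the sign. So, with probability tending to one,
$$\max_\pm R_n(\tilde x^{k+1,\pm})>\max_\pm R_n(\tilde x^{k,\pm})\qquad\text{for all }k.$$
This is impossible around a cycle.
\end{proof}

\begin{proof}[Proof of Theorem \ref{besov}]
We prove (i) and (ii) together. If the conclusion fails, there is $\theta_0\in(1,\theta)$ such that
\begin{equation}\label{fail}
w_b(p)<\theta_0p/2.
\end{equation}
This holds for some arbitrarily small $p$ in case (i), and for all small $p$ in case (ii). Choose $0<\eta\le1/(2a)$ so small that $\theta_1=(1+\eta)\theta_0$ satisfies
$$a\eta<(b+\kappa\Delta)(\theta-\theta_1).$$
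Note that $\kappa\theta_1<\kappa\theta<1$. For $u_0>0$ and $m\ge1$, take $t_k=b$ for $k<m$ and $t_m=a$, and set
$$u_k=(\kappa\theta_1)^ku_0,\qquad p_k=4(1+\eta)t_ku_k,$$
$$r_k=2b\theta_1u_k\quad(k<m),\qquad r_m=2a(u_m+\eta u_0).$$
For $k<m$ we have $r_k=\theta_0p_k/2=(2b+1)u_{k+1}$. Also $r_m\le(2a+1)u_0$. So the first condition in \eqref{cond} holds. Since the $u_k$ decrease geometrically, $V\le Cu_0$ with $C$ independent of $m$ and $u_0$. The second condition reads $V<\eta/(2+2\eta)$, so it holds for all $m$ once $u_0$ is small.

It remains to ensure that $r_k>w_{t_k}(p_k)$. In case (i), take $m=1$ and a small $u_0$ such that $p_0$ satisfies \eqref{fail}. Adaptivity gives $w_a(p_1)\le p_1/2<r_1$. In case (ii), fix $u_0$ so small that \eqref{fail} holds for all $p\le p_0$. Then take $m$ so large that $w_a(p_m)<2a\eta u_0$.

Lemma \ref{cycle} now applies. Let $\Sigma=\sum_{k<m}u_k\ge u_0$. Using $u_0-u_m=(1-\kappa\theta_1)\Sigma$, we find
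\begin{align*}
\sum_kc_k&=b(\theta_1+\kappa\theta_1-2)\Sigma+a(u_0-u_m)+a\eta u_0\\
&=-(b+\kappa\Delta)(\theta-\theta_1)\Sigma+a\eta u_0<0,
\end{align*}
which contradicts the lemma.

(iii) Rescale as in the lemma, so that $\sigma_j=j^t$. For $t\in\{a,b\}$ put
$$d=t-a,\qquad M=n^{p/(4t)},\qquad N=M^{\frac{2t+2d}{2t+1+2d}},\qquad Z=\max\{1,|\xi_1|,\dots,|\xi_n|\}.$$
Choose $\alpha$ so that $T_j=Z(j/N)^d$, and use \eqref{soft}. For $j\le N$ we have $|e_j|\le2Zj^t$. For $j>N$ we have $|e_j|\le\min(|x_j|,2T_jj^t)$. If $N<j\le M$, this gives
$$e_j^2\le|x_j|^p(2T_jj^t)^{2-p}\le4Z^2(M/N)^{2d}\,j^{t(2-p)}|x_j|^p.$$
If $j>M$, the constraint $\sum_jj^{t(2-p)}|x_j|^p\le n^{p/2}=M^{2t}$ forces $|x_j|\le j^t$. So $e_j^2\le x_j^2\le j^{t(2-p)}|x_j|^p$. Summing over $j$,
$$\|e\|^2\le4Z^2\big(N^{2t+1}+M^{2t}(M/N)^{2d}\big)=8Z^2N^{2t+1}.$$
Finally $\bE Z^2=O(\log n)$, while $N^{2t+1}$ equals $n^{p/2}$ for $t=a$ and $n^{\theta p/2}$ for $t=b$.
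\end{proof}

Among the convex penalties that are adaptive at $a$, the best rate exponent at $b$ is therefore
$$1-\theta\,\frac{2b+1}{2s}+o(1/s)\qquad\text{as }s\to\infty.$$
To first order, the smoothness $s$ is replaced by $s/\theta$. Part (ii) shows that slower rates at $a$ cannot lower the constant $\theta$ over the scale, as long as their exponents still tend to the parametric one.

\head{5. COMMENTS ON THE ASSUMPTIONS}

Convexity is essential. The penalty $R(x)=\#\{j:x_j\ne0\}$ does not involve the operator. With $\alpha=4Z^2/n$, it turns \eqref{pls} into hard thresholding at the levels $2Z\sigma_j$. Then $|e_j|\le\min(|x_j|,3Z\sigma_j)$, so under oracle tuning this penalty has a factor $O(\log n)$ for every diagonal $F$. The estimator of Loubes (2007) keeps convexity and obtains the same order by putting the singular values into the criterion. Theorem \ref{price} shows that, with the least squares loss, one must either give up convexity or let the penalty depend on the operator.

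Theorem \ref{besov} is less complete than Theorem \ref{price}. It determines the best exponent only to first order in $1/s$. Its lower bounds also need $a\ge1/2$, which is used to control $\|F_t\xi\|$. We do not know the exact exponent for a fixed $s$, nor whether one convex penalty can be adaptive at two indices when the smaller one is below $1/2$.

\head{BIBLIOGRAPHY}

\refe{S.~N. Afriat} {\it The construction of utility functions from expenditure data}, Internat. Econom. Rev. \textbf{8} (1967), p.~67--77.

\refe{G.~S. Alberti, E.~De~Vito, M.~Lassas, L.~Ratti and M.~Santacesaria} {\it Learning the optimal Tikhonov regularizer for inverse problems}, arXiv:2106.06513 (2021).

\refe{P.~C. Bellec} {\it The noise barrier and the large signal bias of the Lasso and other convex estimators}, arXiv:1804.01230 (2018).

\refe{M.~Celentano and A.~Montanari} {\it Fundamental barriers to high-dimensional regression with convex penalties}, arXiv:1903.10603 (2019).

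\refe{D.~L. Donoho and I.~M. Johnstone} {\it Ideal spatial adaptation by wavelet shrinkage}, Biometrika \textbf{81} (1994), p.~425--455.

\refe{T.~Hohage and P.~Miller} {\it Optimal convergence rates for sparsity promoting wavelet-regularization in Besov spaces}, arXiv:1810.06316 (2018).

\refe{J.-M. Loubes} {\it $l^1$ penalty for ill-posed inverse problems}, arXiv:0709.2606 (2007).

\refe{P.~Miller and T.~Hohage} {\it Maximal spaces for approximation rates in $\ell^1$-regularization}, arXiv:2005.14674 (2020).

\refe{R.~Pathak and C.~Ma} {\it On the design-dependent suboptimality of the Lasso}, arXiv:2402.00382 (2024).

\refe{B.~Tan, A.~Yang and C.~Rush} {\it Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs}, arXiv:2608.07432 (2026).

\refe{Y.~Traonmilin, R.~Gribonval and S.~Vaiter} {\it A theory of optimal convex regularization for low-dimensional recovery}, arXiv:2112.03540 (2021).

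\refe{Y.~Zhang, M.~J. Wainwright and M.~I. Jordan} {\it Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators}, arXiv:1503.03188 (2015).

\end{document}
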